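# How Probable Is Stochastic Mixability?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mixability is a joint property of a loss, a model and a distribution that yields fast rates in statistical learning. We fix the loss and the model, draw the distribution at random, and ask how likely the property is to hold. Under a Dirichlet process it holds almost surely, without any convexity, smoothness or complexity assumption. The mixability constant stochastically dominates an exponential random variable, and this bound is sharp. For finite models we find its law exactly. Under a Pitman–Yor process with discount σ, every bounded loss almost surely satisfies the margin condition with exponent 1/(1−σ), and no smaller exponent works for all models. Both priors draw discrete distributions, and we show that this is necessary for any such guarantee.

## 1 Introduction

In *statistical learning* one chooses a predictor from a model $\mathcal F$, using a sample from a distribution $P^*$, so as to make the expectation of a loss $\ell$ small. Van Erven, Grünwald, Reid and Williamson [1] introduced a condition on $(\ell,\mathcal F,P^*)$, *stochastic mixability*, under which this can be done at rate $O(1/n)$. It is now also called the central condition [2], and it underlies many convergence theorems [3, 4].

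Stochastic mixability is usually assumed, or derived from a correct model, from convexity, or from low noise. It is asked in [1, Example 2] whether it can hold nontrivially for a loss that is not mixable in the ordinary sense. Low-noise conditions supply individual distributions for which it does. We ask how large the set of such distributions is.

**Fast Rates Without Convexity** Mendelson and Williamson [5] and Mendelson [6] showed, for squared loss and other $L_p$ losses, that nonconvex models allow fast rates for most targets. Their constants depend on the position of the target relative to the targets with several best approximations. Mehta and Williamson [3] likewise connect failures of stochastic mixability to multiple risk minimizers. These results do not say how large the constants typically are. One might expect them to deteriorate without limit as the model grows and near-ties multiply. Under a Dirichlet process they do not.

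**Our Contribution** Let $\eta^*$ be the largest $\eta$ for which $\eta$-stochastic mixability holds. We first **(a)** parametrize all distributions with $\eta^*\ge\eta$ by exponential tilting. We then draw $P^*$ from a Dirichlet process with concentration $\alpha$ and mean $P_0$, and show **(b)** that
$$\Pr(\eta^*\ge\eta)\ge e^{-\alpha R\eta},$$
where $R$ is the largest risk in the model under $P_0$. The loss may be unbounded, and the bound is attained in the limit by unrestricted binary classification. For finite models and bounded losses we obtain **(c)** the exact law of $\eta^*$. Its density at zero is $\alpha$ times the amount by which the risk minimizer overfits $P^*$.

Turning to other priors, we prove **(d)** that a Pitman–Yor process with discount $\sigma$ gives the margin condition with $\kappa=1/(1-\sigma)$ for every bounded loss and model. Finally, **(e)** a converse for arbitrary priors shows that this exponent is optimal, and that no exponent is guaranteed when $P^*$ has a nonatomic part.

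**Outline** Definitions are in §2. In §3 we prove (a) and the lemma on which (b) and (d) rest. Results (b) and (c) are in §4, and (d) and (e) are in §5. We derive rates in §6 and compare with earlier work in §7. Longer proofs are in Appendix A.

## 2 Stochastic Mixability and Random Distributions

### 2.1 Stochastic Mixability

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a standard Borel space. For $f\in\mathcal F$ and $z=(x,y)$, write $\ell_f(z)=\ell(y,f(x))\in[0,\infty]$, which we take to be measurable. We abbreviate $\int h\,dP$ to $Ph$.

**Definition 1** ([1]). The triple $(\ell,\mathcal F,P^*)$ is *$\eta$-stochastically mixable* if some $f^*\in\mathcal F$ of finite risk satisfies
$$P^*e^{\eta(\ell_{f^*}-\ell_f)}\le1\qquad\text{for all }f\in\mathcal F.\tag{1}$$
The *mixability constant* $\eta^*$ is the supremum of these $\eta\ge0$. The triple is *stochastically mixable* if $\eta^*>0$.

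For $\eta>0$, (1) forces $f^*$ to minimize the risk $P^*\ell_f$, and it determines $\ell_{f^*}$ up to a $P^*$-null set [1, Corollary 4]. By convexity in $\eta$ and Fatou's lemma, $\eta$-stochastic mixability is equivalent to $\eta\le\eta^*$.

### 2.2 Random Distributions

Fix a distribution $P_0$ on $\mathcal Z$. Let $\xi=\{(\Gamma_i,Z_i)\}$ be a Poisson process on $(0,\infty)\times\mathcal Z$ with intensity $dt\otimes P_0$, listed so that $\Gamma_1<\Gamma_2<\cdots$. For a continuous, strictly decreasing $w:(0,\infty)\to(0,\infty)$ with $\int_1^\infty w<\infty$, put
$$P^*=\sum_ip_i\delta_{Z_i},\qquad p_i=\frac{w(\Gamma_i)}{\sum_jw(\Gamma_j)}.\tag{2}$$
We use two standard cases.

- Let $w$ be the inverse of $s\mapsto\alpha\int_s^\infty u^{-1}e^{-u}du$, with $\alpha>0$. Then $\sum_iw(\Gamma_i)\delta_{Z_i}$ is a gamma process and $P^*$ is a *Dirichlet process*, $\mathrm{DP}(\alpha,P_0)$ [7].
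- Let $w(t)=t^{-1/\sigma}$, with $0<\sigma<1$. Then $P^*$ is a *Pitman–Yor process*, $\mathrm{PY}(\sigma,0,P_0)$. For $\alpha>-\sigma$, reweighting the law of $\xi$ by a density proportional to $(\sum_i\Gamma_i^{-1/\sigma})^{-\alpha}$ gives $\mathrm{PY}(\sigma,\alpha,P_0)$ [8].

The symbols $\Pr$ and $\mathbf E$ refer to the draw of $P^*$. The loss and the model are fixed before this draw. We make two standing assumptions, both automatic for finite models:

- **(A1)** Almost surely, the risk has a minimizer $f^*\in\mathcal F$.
- **(A2)** The set $\{\ell_f:f\in\mathcal F\}$ has a countable subset that is dense in the topology of pointwise convergence.

Existence of a minimizer is also assumed in [1]. Assumption (A2) holds whenever $\mathcal Z$ is countable, and it holds for the set of all measurable binary classifiers. For infinite models, "with probability at least $p$" means on a measurable event of probability at least $p$.

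## 3 The Tilting Interpretation

In [1], stochastic mixability is interpreted as effective convexity of the set of pseudo-likelihoods $e^{-\eta\ell_f}$. We use the supporting hyperplanes of that set, which do not distinguish it from its convex hull. For bounded $h$, let $T_hP$ be the distribution with density $e^h/Pe^h$ relative to $P$.

**Proposition 1.** *Let $\ell$ be bounded and $\eta>0$. Then (1) holds if and only if $f^*$ maximizes $f\mapsto Qe^{-\eta\ell_f}$ for $Q=T_{\eta\ell_{f^*}}P^*$. Hence the $\eta$-stochastically mixable distributions are exactly those of the form $T_{-\eta\ell_g}Q$, where $Q$ is any distribution and $g$ maximizes $Qe^{-\eta\ell_f}$.*

*Proof.* The left side of (1) equals $Qe^{-\eta\ell_f}/Qe^{-\eta\ell_{f^*}}$, and $T_{-h}$ is the inverse of $T_h$. □

So a distribution can be made stochastically mixable by choosing a winner $g$ and then reducing the mass of each outcome according to the loss of $g$. In (2), we can reduce the masses by moving the points $\Gamma_i$ to the right. The probability cost of such a move is explicit, and the winner can be recovered afterwards. This is the strategy of Ta-Shma's proof of the isolation lemma [9].

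**Lemma 2.** *Let $\mathcal F$ be finite, with $P_0\ell_f\le R<\infty$ for all $f$, and let $c>0$. With probability at least $e^{-cR}$, there is an $f^*\in\mathcal F$ such that $c\ell_{f^*}(Z_i)<\Gamma_i$ for all $i$ and*
$$\sum_i\int_0^{c(\ell_f-\ell_{f^*})(Z_i)}w(\Gamma_i+v)\,dv\ge0\qquad\text{for all }f\in\mathcal F.\tag{3}$$
*The sums converge absolutely.*

*Proof.* For a configuration $\zeta=\{(t_i,z_i)\}$, define
$$J_f(\zeta)=\sum_i\int_0^{c\ell_f(z_i)}w(t_i+v)\,dv.$$
Almost surely $J_f(\xi)\le c\sum_iw(\Gamma_i)\ell_f(Z_i)<\infty$: finitely many $\Gamma_i$ are at most 1, and the remaining sum has finite mean. Order $\mathcal F$, and let $C_g$ be the set of configurations for which all $J_f$ are finite and $g$ is their first minimizer. Then $\sum_g\Pr(\xi\in C_g)=1$.

Let $A_g$ be the event that $\Gamma_i>c\ell_g(Z_i)$ for all $i$. Its probability is $e^{-cP_0\ell_g}$. Given $A_g$, the process $\xi$ is Poisson on the region $\{t>c\ell_g(z)\}$. By translation invariance, the conditional law of
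$$\xi^g=\{(\Gamma_i-c\ell_g(Z_i),Z_i)\}$$
is therefore the unconditional law of $\xi$. Thus $M_g=A_g\cap\{\xi^g\in C_g\}$ has probability $e^{-cP_0\ell_g}\Pr(\xi\in C_g)$.

On $M_g$, the inequality $J_f(\xi^g)-J_g(\xi^g)\ge0$ becomes (3) with $f^*=g$ after a change of variable. It remains to show that the events $M_g$ are almost surely disjoint, since their probabilities sum to at least $e^{-cR}$.

For $u>-t$ we have $\int_0^uw(t+v)\,dv\le uw(t)$, with equality only at $u=0$. So on $M_g$, (3) gives $P^*\ell_f\ge P^*\ell_g$, with equality only if $\ell_f$ and $\ell_g$ agree at every $Z_i$. On $M_f\cap M_g$ they must therefore agree at every $Z_i$. Then $\xi^f=\xi^g$ lies in $C_f\cap C_g$, which forces $f=g$. □

## 4 When Stochastic Mixability Holds Almost Surely

**Theorem 3.** *Let $P^*\sim\mathrm{DP}(\alpha,P_0)$ and suppose $R=\sup_fP_0\ell_f<\infty$. Then*
$$\Pr(\eta^*\ge\eta)\ge e^{-\alpha R\eta}\qquad\text{for all }\eta>0.\tag{4}$$
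*In particular, $(\ell,\mathcal F,P^*)$ is almost surely stochastically mixable.*

*Proof for finite $\mathcal F$.* Differentiating the definition of $w$ gives $(\ln w)'=-e^w/\alpha\le-1/\alpha$. Hence $w(t+v)\le w(t)e^{-v/\alpha}$ for $v\ge0$, and the reverse inequality holds for $-t<v\le0$. For either sign of $u>-t$, it follows that
$$\int_0^uw(t+v)\,dv\le\alpha w(t)\big(1-e^{-u/\alpha}\big).$$
Apply Lemma 2 with $c=\alpha\eta$. Then (3) implies $\sum_ip_i\big(1-e^{-\eta(\ell_f-\ell_{f^*})(Z_i)}\big)\ge0$, which is (1). Infinite models are treated in Appendix A.1. □

**Example 1** (Log-loss). For a set of conditional densities, (1) is the martingale condition used in the analysis of MDL and Bayesian inference [1, Example 1]. It is normally obtained from correctness or convexity of the model. By Theorem 3, it holds almost surely for some $\eta>0$ as soon as $\sup_fP_0[-\ln f(Y\mid X)]<\infty$.

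**Example 2** (The bound is sharp). Take 0/1-loss, $\mathcal X=\{1,\dots,k\}$, $\mathcal Y=\{0,1\}$, all $2^k$ classifiers, and $P_0$ uniform. Then $R=1/2$. The condition (1) can be checked separately at each input, which gives
$$\eta^*=\min_x|U_x|,\qquad U_x=\ln\frac{P^*(1\mid x)}{P^*(0\mid x)}.$$
The $P^*(1\mid x)$ are independent $\mathrm{Beta}(a,a)$ variables with $a=\alpha/(2k)$. So $U_x$ has density $(2\cosh(u/2))^{-2a}/\mathrm B(a,a)$. As $k\to\infty$ we have $\mathrm B(a,a)\sim2/a$, and
$$\Pr(\eta^*\ge\eta)=\big(1-a\eta(1+o(1))\big)^k\to e^{-\alpha\eta/2}.$$
Rescaling the loss shows that (4) cannot be improved for any $\alpha$, $R$ or $\eta$.

For a finite model the probability can be found exactly.

**Theorem 4.** *Let $P^*\sim\mathrm{DP}(\alpha,P_0)$, let $\mathcal F$ be finite and let $\ell$ be bounded. For $\eta>0$, let $g$ be the first maximizer of $P^*e^{-\eta\ell_f}$. Then*
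$$\Pr(\eta^*\ge\eta)=\mathbf E\left[\left(\frac{e^{-\eta P_0\ell_g}}{P^*e^{-\eta\ell_g}}\right)^{\alpha}\right].\tag{5}$$

**Corollary 5.** *In the same setting, with $\ell$ taking values in $[0,L]$,*
$$\lim_{\eta\downarrow0}\frac{\Pr(\eta^*<\eta)}{\eta}=\alpha\,\mathbf E\big[P_0\ell_{f^*}-P^*\ell_{f^*}\big],\tag{6}$$
*and for every $\eta>0$,*
$$\Pr(\eta^*<\eta)\le\eta L\sqrt{\alpha\ln|\mathcal F|}.\tag{7}$$

One may view $P^*$ as a noisy version of $P_0$, comparable to a sample of size $\alpha$. The expectation in (6) is then the *optimism* of the risk minimizer, that is, its test risk minus its training risk. So the chance of a very small mixability constant is determined by how much the model overfits.

In Example 2 the limit (6) equals $2k4^{-a}/\mathrm B(a,a)$, which is asymptotic to $\sqrt{\alpha k/(2\pi)}$ as $\alpha/k\to\infty$. Thus (7) is optimal up to a constant factor.

## 5 Other Priors and the Margin Condition

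Write $d(f,f^*)=P^*(\ell_f-\ell_{f^*})$ and $V(f,f^*)=P^*(\ell_f-\ell_{f^*})^2$. The *margin condition* [10], in the form used in [1], asks for $\kappa\ge1$ and $c_0>0$ such that
$$c_0V(f,f^*)^\kappa\le d(f,f^*)\qquad\text{for all }f\in\mathcal F.\tag{8}$$
For bounded losses, the case $\kappa=1$ is equivalent to stochastic mixability [1, Corollary 9]. The Pitman–Yor family produces every other exponent.

**Theorem 6.** *Let $P^*\sim\mathrm{PY}(\sigma,\alpha,P_0)$ and let $\ell$ take values in $[0,L]$. For each $\delta>0$ there is a $c_0>0$, depending only on $\sigma,\alpha,L$ and $\delta$, such that (8) holds with*
$$\kappa=\frac1{1-\sigma}$$
*with probability at least $1-\delta$. In particular, almost surely it holds with this $\kappa$ for some $c_0>0$.*

Let $\mathcal F_\epsilon$ consist of $f^*$ and the predictors with excess risk at least $\epsilon$. By [1, Theorem 8], there is then almost surely a $C>0$ such that every $\mathcal F_\epsilon$ is $C\epsilon^\sigma$-stochastically mixable. The discount of the prior thus bounds the rate at which $\eta$ has to shrink with $\epsilon$.

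Our converse applies to any prior. Let $\tau_m$ be the mass of $P^*$ outside its $m$ largest atoms. Note that every family of nonnegative functions on $\mathcal Z$ is a family of losses, if $z$ is regarded as the outcome and the index as the prediction.

**Theorem 7.** *Let $P^*$ be any random distribution on $\mathcal Z$. There is a fixed family of losses $\ell_f:\mathcal Z\to[0,1]$, satisfying (A1) and (A2), for which the following holds almost surely. If $\tau_m=m^{-\gamma+o(1)}$ for some $\gamma\in[0,\infty)$, then (8) fails for every $c_0>0$ and every $\kappa<1+1/\gamma$, where $1/0=\infty$.*

For a Pitman–Yor process with nonatomic $P_0$, the fact that $\Gamma_i/i\to1$ gives $\gamma=1/\sigma-1$. Then $1+1/\gamma=1/(1-\sigma)$, so Theorem 6 is sharp. This also shows that discreteness alone does not explain Theorem 3.

If $P^*$ has a nonzero nonatomic part, then $\gamma=0$ and every exponent fails. Hence *a prior under which every bounded loss and model almost surely satisfy some margin condition must be concentrated on discrete distributions.*

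## 6 Connection to Fast Rates

Let $\mathcal F$ be finite and let $\ell$ take values in $[0,L]$. Mehta and Williamson [3, Theorem 5] show that, with probability at least $1-\beta$ over a sample of size $n$, the empirical risk minimizer $\hat f_n$ has excess risk at most $6\max\{L,1/\eta^*\}\ln(|\mathcal F|/\beta)/n$.

Combining this with (4) and (7) gives a set of distributions, of $\mathrm{DP}(\alpha,P_0)$-probability at least $1-\delta$, with the following property. For each $P^*$ in the set and all $n$ and $\beta$, with probability at least $1-\beta$ over the sample,
$$d(\hat f_n,f^*)\le6L\max\left\{1,\frac{\min\{\alpha,\sqrt{\alpha\ln|\mathcal F|}\}}{\delta}\right\}\frac{\ln(|\mathcal F|/\beta)}n.$$
So for any sequence of finite models $\mathcal F_n$, the uniform $O(\log|\mathcal F_n|/n)$ rate of [1, §6] holds on sets $\mathcal P_n$ of prior probability at least $1-\delta$.

An $O(1/n)$ rate *averaged over the prior* also follows directly from conjugacy of the Dirichlet process. Theorem 3 establishes the condition itself for the realized $P^*$, so it can be used in any result that assumes it, such as those of [2, 4].

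## 7 Discussion — Related Work

We take items (a)–(e) in turn. Result (a) is elementary. It is a multiplicative counterpart of the device in [5, 6], where the target is moved along a ray from its best approximation. Related tilting maps on a finite simplex, and their link to the Dirichlet distribution, are studied by Pal and Wong [11] in optimal transport.

The closest statistical precedents for (b) and (d) are [3, 5, 6], which give no probability bounds on the constants. For finite $\mathcal Z$ and bounded loss, the qualitative part of (b) is close to Alexandrov's theorem that concave functions are twice differentiable almost everywhere, applied to the minimal risk. The new features are the sharp bound, its independence of dimension and model size, and the inclusion of unbounded losses.

The closest precedent for the method is the isolation lemma of Mulmuley, Vazirani and Vazirani [12], with its quantitative form due to Beier and Vöcking [13]. The idea of shifting in favour of the winner and then using injectivity is Ta-Shma's [9]; see also Faber and Harris [14]. These works control uniqueness of the winner, or its lead over the runner-up, with bounds that depend on the number of coordinates. Lemma 2 allows infinitely many coordinates and compares the winner with each competitor in proportion to their distance. It does so by choosing the winner with the nonlinear functional $J_f$ in place of the risk.

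Result (c) uses the known quasi-invariance of the gamma process [15]. Identity (6) resembles the boundary terms in Stein's formula for discontinuous estimators [16]. The construction for (e) is a random code in the spirit of Derrida's random energy model [17]. To our knowledge, (b)–(e) are new.

## References

[1] T. van Erven, P. D. Grünwald, M. D. Reid, and R. C. Williamson. Mixability in statistical learning. *NIPS*, 2012.

[2] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.

[3] N. A. Mehta and R. C. Williamson. From stochastic mixability to fast rates. *NIPS*, 2014. arXiv:1406.3781.

[4] P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 21, 2020.

[5] S. Mendelson and R. C. Williamson. Agnostic learning nonconvex function classes. *COLT*, 2002.

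[6] S. Mendelson. Obtaining fast error rates in nonconvex situations. *Journal of Complexity*, 24(3):380–397, 2008.

[7] T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1, 1973.

[8] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25, 1997.

[9] N. Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, 2015.

[10] E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 27, 1999.

[11] S. Pal and T.-K. L. Wong. Multiplicative Schrödinger problem and the Dirichlet transport. arXiv:1807.05649.

[12] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[13] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

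[14] V. Faber and D. G. Harris. Tight bounds and conjectures for the isolation lemma. arXiv:1604.07035.

[15] N. Tsilevich, A. Vershik, and M. Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *Journal of Functional Analysis*, 185, 2001.

[16] R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica*, 25, 2015.

[17] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

[18] O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22, 2017.

## A Additional Material: Proofs

### A.1 Proof of Theorem 3 for Infinite Models

We begin with a construction that works for any $w$ and $c$. Choose finite models $\mathcal G_1\subset\mathcal G_2\subset\cdots$ whose union is dense in the sense of (A2). Let $E_m$ be the event of Lemma 2 for $\mathcal G_m$, and let $f_m$ be the predictor it provides. The event $E$ that infinitely many $E_m$ occur has probability at least $e^{-cR}$.

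On $E$, a diagonal argument gives a subsequence along which $E_m$ occurs and $\ell_{f_m}(Z_i)$ converges, for every $i$, to a limit $h(Z_i)\in[0,\Gamma_i/c]$. Also, by (A2), each $\ell_f$ is the limit at all $Z_i$ of a sequence of losses from $\bigcup_m\mathcal G_m$.

*Proof.* Take the Dirichlet case, with $c=\alpha\eta$, and work on $E$. Since $w$ decays exponentially, $\sum_ip_i\Gamma_i<\infty$ almost surely. Dominated convergence along the subsequence gives
$$\infty>P^*h=\lim P^*\ell_{f_m}\ge P^*\ell_{f^*}.$$
By the finite case and Fatou's lemma, $P^*e^{\eta(h-\ell_f)}\le1$ for $f\in\bigcup_m\mathcal G_m$. A second use of Fatou's lemma extends this to all $f\in\mathcal F$.

In particular, $u=\eta(h-\ell_{f^*})$ satisfies $P^*u\ge0$ and $P^*e^u\le1$. As $e^x>1+x$ for $x\ne0$, we get $h=\ell_{f^*}$ $P^*$-almost surely, and (1) follows. □

### A.2 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Let $G$ be the gamma process. We use the following standard facts [7, 15]. Its restrictions to disjoint sets are independent. If $P_0(A)>0$, then $G(A)$ is $\mathrm{Gamma}(\alpha P_0(A),1)$ and independent of the normalized restriction of $G$ to $A$. For bounded $u$ with $\inf u>-1$,
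$$\mathbf Ee^{-Gu}=\exp\big(-\alpha P_0\ln(1+u)\big).$$

For bounded $h$ and bounded $u\ge0$, the last formula gives
$$\mathbf E\big[e^{-Gu}\,e^{-\alpha P_0h+G(1-e^{-h})}\big]=\exp\big(-\alpha P_0\ln(1+ue^h)\big)=\mathbf Ee^{-G(ue^h)}.$$
So the law of the measure $e^hG$ has density $e^{-\alpha P_0h+G(1-e^{-h})}$ relative to the law of $G$. Integrating out $G(\mathcal Z)$ shows that, for measurable $C$,
$$\Pr(T_hP^*\in C)=\mathbf E\big[\mathbf 1\{P^*\in C\}\,e^{-\alpha P_0h}(P^*e^{-h})^{-\alpha}\big].\tag{9}$$

Next we exclude ties. A fixed $P_0$-null set is almost surely $P^*$-null, so we may discard duplicates and assume that no two losses agree $P_0$-almost surely. Let $u$ be bounded with $P_0(u>0)>0$. Condition on $G$ outside $A=\{u>0\}$ and on its normalized restriction to $A$. Then $Gu$ is a strictly increasing affine function of the continuous variable $G(A)$, so $P^*u\ne0$ almost surely. Applying this to differences of losses and of pseudo-likelihoods shows that $f^*$ and $g$ are almost surely unique.

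Let $H_f$ be the set of distributions $Q$ for which $f$ maximizes $f'\mapsto Qe^{-\eta\ell_{f'}}$. By Proposition 1,
$$\{\eta^*\ge\eta\}=\bigcup_f\{T_{\eta\ell_f}P^*\in H_f\}.$$
On the event indexed by $f$, that predictor minimizes the risk, so the union is almost surely disjoint. Apply (9) to each event and sum. Since $P^*$ almost surely lies in $H_f$ only for $f=g$, the result is (5). □

*Proof of Corollary 5.* Write the right side of (5) as $\mathbf Ee^{-\alpha\Lambda_\eta}$, where
$$\Lambda_\eta=\eta P_0\ell_g+\ln P^*e^{-\eta\ell_g},\qquad|\Lambda_\eta|\le\eta L.$$
As $f^*$ is almost surely unique, $g=f^*$ for all sufficiently small $\eta$. Hence $\Lambda_\eta/\eta\to(P_0-P^*)\ell_{f^*}$, and (6) follows by dominated convergence.

For (7) we use that a $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [18]. Let $U_i$ be uniform on $[0,L]$, independently of each other and of $\xi$. Then $\sum_ip_i\mathbf 1\{U_i\le\ell_f(Z_i)\}$ is either constant or a Beta variable with $a+b=\alpha$. Its conditional mean given $\xi$ is $P^*\ell_f/L$. By Jensen's inequality, $P^*\ell_f$ is sub-Gaussian with mean $P_0\ell_f$ and variance proxy $L^2/(4\alpha)$.

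Hoeffding's lemma and the sub-Gaussian maximal inequality now give
$$\mathbf E\Lambda_\eta\le\eta\,\mathbf E\max_f(P_0-P^*)\ell_f+\frac{\eta^2L^2}8\le\eta L\sqrt{\frac{\ln|\mathcal F|}{2\alpha}}+\frac{\eta^2L^2}8.$$
Let $\delta$ be the right side of (7). We may assume $|\mathcal F|\ge2$ and $\delta\le1$. Then
$$\Pr(\eta^*<\eta)\le\alpha\,\mathbf E\Lambda_\eta\le\frac\delta{\sqrt2}+\frac{\delta^2}{8\ln2}\le\delta.\qquad\square$$

### A.3 Proof of Theorem 6

*Proof.* Suppose first that $\alpha=0$, and fix $c>0$. For $w(t)=t^{-1/\sigma}$ the function $|w'|$ is decreasing. So for $-t<u\le cL$, Taylor's theorem gives
$$\int_0^uw(t+v)\,dv\le uw(t)-\tfrac12u^2|w'(t+cL)|.\tag{10}$$
Put $\gamma=1/\sigma-1$ and
$$a=\frac c2\inf_i\frac{i\,|w'(\Gamma_i+cL)|}{w(\Gamma_i)},\qquad b=\sup_{x>0}x^\gamma\sum_{i>x}p_i,\qquad K=\frac1a+bL^2.$$
Since $\Gamma_i/i\to1$, the positive terms in the infimum tend to $1/\sigma$, and $p_i=O(i^{-1/\sigma})$. Thus $K<\infty$ almost surely. It depends only on $(\Gamma_i)$, $\sigma$, $c$ and $L$.

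Let $\mathcal F$ be finite, and work on the event of Lemma 2. Write $\Delta_i=(\ell_f-\ell_{f^*})(Z_i)$ and $d=\sum_ip_i\Delta_i$. By (3) and (10),
$$d\ge a\sum_i\frac{p_i\Delta_i^2}i.$$
Splitting $\sum_ip_i\Delta_i^2$ at any $x>0$ therefore gives $V(f,f^*)\le xd/a+bL^2x^{-\gamma}$. Take $x=d^{-\sigma}$, or let $x\to\infty$ if $d=0$, to obtain
$$V(f,f^*)\le K\,d(f,f^*)^{1-\sigma}.\tag{11}$$

For infinite $\mathcal F$, use the event $E$ and the limit $h$ from Appendix A.1. Bounded convergence gives, for all $f\in\mathcal F$,
$$P^*(\ell_f-h)\ge0,\qquad P^*(\ell_f-h)^2\le K\big(P^*(\ell_f-h)\big)^{1-\sigma}.$$
It also gives $P^*h\ge P^*\ell_{f^*}$. Taking $f=f^*$ shows that $h=\ell_{f^*}$ $P^*$-almost surely. So in all cases (11) holds for every $f$ with probability at least $e^{-cL}$.

Choose $c$ with $1-e^{-cL}\le\delta/2$, and then $K_0$ with $\Pr(K>K_0)\le\delta/2$. The theorem for $\alpha=0$ follows with $c_0=K_0^{-1/(1-\sigma)}$.

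For general $\alpha$, the law of $\xi$ has a density relative to the case $\alpha=0$, and this density depends only on $(\Gamma_i)$, $\sigma$ and $\alpha$. Hence there is a $\delta'=\delta'(\sigma,\alpha,\delta)>0$ such that events of probability at most $\delta'$ for $\alpha=0$ have probability at most $\delta$ after reweighting. Apply the case $\alpha=0$ with $\delta'$. □

### A.4 Proof of Theorem 7

We need finite models whose two best predictors are far apart but nearly tied. For a finite probability vector $q$, let $\tau_m(q)$ be the sum of all but its $m$ largest entries.

**Lemma 8.** *Fix $q$ and $m\ge1$. Draw $M\in\{4^m+1,\dots,8^m\}$ with probability proportional to $1/M$, and draw independent vectors $b_1,\dots,b_M$ of independent fair bits. Let $D$ be the difference between the two smallest of the sums $S_k=\sum_iq_ib_{ki}$, and let $W=\min_{k\ne k'}\sum_iq_i|b_{ki}-b_{k'i}|$. Then, over these draws,*
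$$\mathbf ED\le\frac{2\big(\tau_m(q)+e^{-2^m}\big)}m,\qquad\Pr\big(W<\tfrac14\tau_{40m}(q)\big)\le2^{-m}.$$

*Proof.* Let $\mu_r$ be the expected minimum of $r$ independent copies of $S_1$. Deleting one of $r$ copies at random raises the minimum by $D$ with probability $1/r$, and otherwise leaves it unchanged. Hence
$$\mathbf E[D\mid M=r]/r=\mu_{r-1}-\mu_r.$$
The normalizing constant $\sum_{r=4^m+1}^{8^m}1/r$ is at least $m/2$, so telescoping gives $\mathbf ED\le2\mu_{4^m}/m$. Among $4^m$ vectors, some vector vanishes on the $m$ heaviest coordinates, except with probability at most $(1-2^{-m})^{4^m}\le e^{-2^m}$. Therefore $\mu_{4^m}\le\tau_m(q)+e^{-2^m}$.

For the second bound, sort $q$ in decreasing order and put $n=40m$. We may assume $\tau_n(q)>0$. Let $a_i=\min\{q_i,q_n\}$ and $A=\sum_ia_i=nq_n+\tau_n(q)$. Then $\sum_ia_i^2\le q_nA\le A^2/n$. For each pair $k\ne k'$, Hoeffding's inequality gives
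$$\Pr\Big(\sum_ia_i|b_{ki}-b_{k'i}|<A/4\Big)\le e^{-n/8}=e^{-5m}.$$
There are at most $64^m$ pairs, and $64e^{-5}<1/2$. □

*Proof of Theorem 7.* Take a refining sequence of finite measurable partitions that separates the points of $\mathcal Z$. Let $q^{(r)}$ be the vector of $P^*$-masses of the cells of the $r$th partition. Then $\tau_m(q^{(r)})\le\tau_m$. Moreover $\tau_m(q^{(r)})\to\tau_m$ as $r\to\infty$, because any finite set of atoms is eventually separated and the largest cell mass of the nonatomic part tends to zero.

For $j\ge1$, let $m_j=2^{j^2}$ and choose $r_j$ such that
$$\Pr\big(\tau_{40m_j}(q^{(r_j)})<\tfrac12\tau_{40m_j}\big)\le2^{-j}.$$
Independently of $P^*$, draw $M_j$ and vectors $b^{(j)}_1,\dots,b^{(j)}_{M_j}$ as in Lemma 8, with $m=m_j$. Regard the vectors as functions that are constant on the cells of partition $r_j$. Define
$$\mathcal F=\prod_j\{1,\dots,M_j\},\qquad\ell_f=\sum_j2^{-j}b^{(j)}_{f_j}.$$
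These functions take values in $[0,1]$ and form a compact set in the supremum norm, so (A1) and (A2) hold.

Let $D_j$ and $W_j$ be the quantities of Lemma 8 for $q^{(r_j)}$. Apply that lemma conditionally on $P^*$, followed by Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $j$,
$$D_j\le\frac{2^{j+1}\big(\tau_{m_j}+e^{-2^{m_j}}\big)}{m_j},\qquad W_j\ge\tfrac18\tau_{40m_j}.\tag{12}$$
By Fubini's theorem we can fix one realization of the losses for which this holds for almost every $P^*$.

Any risk minimizer $f^*$ is optimal in each coordinate. Let $f^{(j)}$ be obtained from it by replacing coordinate $j$ with the second-best choice. Suppose $\tau_m=m^{-\gamma+o(1)}$. Since $2^j=m_j^{o(1)}$, (12) gives
$$d(f^{(j)},f^*)=2^{-j}D_j\le m_j^{-1-\gamma+o(1)},\qquad V(f^{(j)},f^*)\ge4^{-j}W_j\ge m_j^{-\gamma+o(1)}.$$
If $\kappa\gamma<1+\gamma$, then $d(f^{(j)},f^*)/V(f^{(j)},f^*)^\kappa\to0$, so (8) fails for every $c_0>0$. □
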